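# The Price of Minimal Depth in Diagonal SSMs for State-Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal State-Space Model (SSM) can track a finite group at finite precision exactly when its depth $k$ is at least the group's derived length $\ell$. We ask how large the model must be when it only has to report the state of an $n$-state automaton on which the group acts. The depth threshold is unchanged, but a depth–width trade-off appears above it. For fixed $\ell$, the worst-case width is $\Theta((\log n)^{\ell})$ at the minimal depth. It is $\Theta((\log n)^2)$ for $2\ell-2\le k\le 2^\ell-2$, and it drops to $\Theta(\log n)$ exactly at $k=2^\ell-1$. Between $\ell$ and $2\ell-2$ the exponent is $\lceil k/(k-\ell+1)\rceil$, except at $\ell^{o(1)}$ depths where we determine it to within one. We also give an exponential separation between consecutive depths that both suffice: a task solved by $k+1$ layers of width two can be solved by $k$ layers, but only with width at least $2^k$.

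## 1 Introduction

Expressivity results for sequence models usually give the number of layers at which a task becomes possible. For input-Dependent Complex-valued Diagonal (DCD) SSMs, Shakerinava et al. (2026) showed that tracking a group $G$ takes as many layers as its shortest subnormal series with Abelian factors. Their construction has $|G|$ states, which no model can improve on. Further layers therefore save no memory.

Many tasks ask for less than the whole group element. When a model follows a reversible program, we want the contents of the registers, and we do not need the permutation that the program induces on all possible contents. The target is then one of $n$ points on which $G$ acts. It takes $\log n$ bits to write down, whereas $\log|G|$ can be linear in $n$, even for a group of derived length two such as $C_2\wr C_{n/2}$. This easier task needs the same depth, which leads to our question:

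> How much must a diagonal SSM store in order to track an automaton with the fewest possible layers, and what does each spare layer save?

We show that a model of minimal depth can store exponentially less than the group element, but sometimes must store much more than the answer. The worst case is $\Theta((\log n)^\ell)$. With $s$ spare layers, the exponent is divided by about $s+1$, until it reaches two. It then stays at two for exponentially many layers. A model within a constant factor of the size of the answer is guaranteed at depth $2^\ell-1$, and at no smaller depth.

## 2 Background

### 2.1 SSMs

**Definition 1 (DCD SSM).** A $k$-layer DCD SSM reads tokens $x_t$ and updates states $h^{(r)}_t\in\mathbb C^{d_r}$, from fixed initial values, by

$$
h_t^{(r)}=\lambda^{(r)}(u)\odot h_{t-1}^{(r)}+b^{(r)}(u),\qquad u=(x_t,h_t^{(1)},\dots,h_t^{(r-1)}).
$$

Its output is $\operatorname{dec}(h_t^{(1)},\dots,h_t^{(k)},x_t)$. The functions $\lambda^{(r)}$, $b^{(r)}$ and $\operatorname{dec}$ are arbitrary, and $d_r=0$ is allowed.

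This is the architecture of Shakerinava et al. (2026). We formalize **finite precision** by requiring that the recurrences hold exactly and that the set $Q$ of reachable joint states is finite. All SSMs below have this property. The **width** of a model is $d_1+\dots+d_k$, and its **memory** is $\log|Q|$. Logarithms are in base two. We put no bound on the number of values a coordinate takes, so our width lower bounds hold at every precision.

### 2.2 Groups, Automata, and State-Tracking

An **automaton** here is a finite set $\Omega$ with a start state $\omega_0$ and a nonempty alphabet of permutations of $\Omega$, acting on the right. We assume every state is reachable. The tokens generate a group $G$, and the stabilizer $H$ of $\omega_0$ has index $n=|\Omega|$. An SSM **tracks** the automaton if it outputs $\omega_0x_1\cdots x_t$ for all inputs of all lengths. Tracking $G$ itself is the case $H=\{e\}$.

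We write $[a,b]=a^{-1}b^{-1}ab$ and $X'=[X,X]$. The derived series is $G^{(0)}=G$, $G^{(i+1)}=(G^{(i)})'$. The **derived length** of the automaton is the least $\ell$ with $G^{(\ell)}=\{e\}$.

An **Abelian chain into $H$** of length $k$ is a sequence of subgroups

$$
G=G_0\ge G_1\ge\dots\ge G_k,\qquad G_{r-1}'\le G_r,\qquad G_k\le H.
$$

Thus each term is normal in the preceding one, with Abelian quotient. The **index** of the chain is $[G:G_k]$. Since $H$ contains no nontrivial normal subgroup of $G$, such a chain exists iff $k$ is at least the derived length.

**Definition 2.** For $k\ge\ell$, let $W_{\ell,k}(n)$ be the least $w$ such that every automaton with at most $n$ states and derived length at most $\ell$ is tracked by a $k$-layer DCD SSM of width at most $w$. Define $S_{\ell,k}(n)$ in the same way for memory.

## 3 Related Work

Merrill et al. (2024) give conditional limits on diagonal SSMs for non-solvable groups. Sarrof et al. (2024) and Grazzi et al. (2025) show that the permitted eigenvalues matter already for parity. Shakerinava et al. (2026) identify derived length as the exact depth requirement, and Shikder et al. (2026) extend this to other commutative recurrences. These results concern whether a model exists. We study its size once it does.

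The closest further result is the cascade theorem of Rochau (2026). It uses subgroup chains to characterize the groups decided by continuous stacks with given block sizes. Our Lemma 1 is a finite-state counterpart for group actions. Its constructive half is the classical coset construction (Krasner and Kaloujnine, 1951; Egri-Nagy and Nehaniv, 2009), and we claim no novelty for this dictionary. Our contribution is to determine how small a chain of a given length can be when it may stop anywhere inside a point stabilizer.

Other size bounds address different settings. Heo et al. (2026) simulate words of bounded length $T$ with logarithmic depth and dimension exponential in $T$. Zubić et al. (2026) bound width times precision for function composition using communication complexity. Maler and Pnueli (1990) give exponential bounds on the size of Krohn–Rhodes decompositions. We are not aware of an earlier trade-off between the number of Abelian levels and their size for permutation automata.

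Our proofs borrow several ideas. Lemma 2 is a finite-group analogue of the filtration of a transitive Lie algebra by order of vanishing (Guillemin and Sternberg, 1964). Lemma 3 extends the replacement argument of Thompson (1969) and Timmesfeld (1982) from Abelian to solvable groups. It uses a measure in the style of Chermak and Delgado (1989) and the staircase argument for polynomial identities (Amitsur and Levitzki, 1950). The tree expansion in Lemma 5 is modeled on Butcher (1972).

## 4 Theoretical Results

### 4.1 The Depth–Width Trade-off

For $k\ge\ell\ge1$, put

$$
s=k-\ell,\qquad \alpha=\left\lceil\frac{k}{s+1}\right\rceil,\qquad \rho=k-(s+1)(\alpha-1)\in\{1,\dots,s+1\}.
$$

Here $s$ counts the spare layers. We call a depth $k\le2^\ell-2$ **exceptional** if $s\ge2^{\rho+1}-\rho-2$.

> **Theorem 1.** Fix $k\ge\ell\ge1$ and let $n\to\infty$.
>
> 1. If $k\le2^\ell-2$ and $k$ is not exceptional, then $W_{\ell,k}(n)$ and $S_{\ell,k}(n)$ are both $\Theta((\log n)^\alpha)$.
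> 2. If $k\ge2^\ell-1$, then both are $\Theta(\log n)$.
> 3. There are only $\ell^{o(1)}$ exceptional depths, all strictly between $\ell$ and $2\ell-2$. At these depths, both quantities are $\Omega((\log n)^{\alpha-1})$ and $O((\log n)^\alpha)$.

| Derived length $\ell$ | $k=\ell$ | $k=\ell+1$ | $k=\ell+2$ | $k=\ell+3$ | First depth with exponent 1 |
|---|---|---|---|---|---|
| 2 | 2 | 1 | 1 | 1 | 3 |
| 3 | 3 | 2 | 2 | 2 | 7 |
| 4 | 4 | between 2 and 3 | 2 | 2 | 15 |
| 7 | 7 | 4 | 3 | 3 | 127 |
| 13 | 13 | 7 | 5 | 4 | 8191 |

*Table 1: The exponent of $\log n$ in the worst-case width and memory.*

The first step turns the question into one about subgroups.

> **Lemma 1.** An automaton is tracked by a DCD SSM with layer widths $d_1,\dots,d_k$ and at most $N$ reachable states iff there is an Abelian chain into $H$ of length $k$ and index at most $N$ in which each $G_{r-1}/G_r$ is generated by $d_r$ elements.

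See Appendix A.1 for the proof. A finite group of order $N$ has a generating set of size at most $\log N$. A chain of index $N$ therefore gives a model whose width and memory are both at most $\log N$, and $W_{\ell,k}\le S_{\ell,k}$.

The next three subsections give two upper bounds and a lower bound. Appendix A.9 combines them into Theorem 1.

### 4.2 Shallow DCD SSMs

> **Theorem 2.** For all $k\ge\ell\ge1$, every $n$-state automaton of derived length at most $\ell$ is tracked by a $k$-layer DCD SSM with width and memory at most $\sum_{t=1}^{\alpha}(\log n)^t$.

The obvious candidate is the chain $G^{(r)}H$, which has index $n$. It fails because its terms need not be normal in one another. We replace $H$ by a subgroup whose elements still fix the start state, up to deeper terms of the derived series, after several commutators have been taken.

> **Lemma 2.** Write $D_i=G^{(i)}$, where $G$ is solvable. There are subgroups $G=F_0\ge H=F_1\ge F_2\ge\cdots$ such that, for all $t\ge1$ and $i\ge0$,
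>
> $$
> F_t\trianglelefteq H,\qquad [D_i,F_t]\le D_{i+1}(F_{t-1}\cap D_i),\qquad \log[F_{t-1}:F_t]\le(\log n)^t.
> $$

A model that stores a coset of $F_j$ can descend the derived series at one step per layer, pausing once every $j$ layers. With $s$ spare layers it can afford $s$ pauses, which gives $j=\alpha$. Appendices A.2 and A.3 contain the proofs.

### 4.3 Deep DCD SSMs

For $\ell\ge2$, the exponent in Theorem 2 never falls below two. Reaching exponent one takes a different argument.

> **Theorem 3.** For every $\ell\ge1$ there is a constant $c_\ell$ such that every $n$-state automaton of derived length at most $\ell$ is tracked by a DCD SSM with $2^\ell-1$ layers, at most $n^{c_\ell}$ states, and width at most $c_\ell\log n$.

The key fact is that a solvable group acting on a finite module has a large subgroup that acts unitriangularly with boundedly many blocks. Let $I(K)$ be the augmentation ideal of $\mathbb ZK$, which is spanned additively by the elements $a-1$ with $a\in K$.

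> **Lemma 3.** Let a finite group $X$ act on a finite Abelian group $V$, with $X^{(i)}$ acting trivially. Put $q=2^i$. Then some subgroup $K\le X$ satisfies
>
> $$
> [X:K]\le|V|^{q+2},\qquad V\,I(K)^q=0.
> $$

The $i$th factor of the derived series can then be handled by $2^i$ layers, for a total of $1+2+\dots+2^{\ell-1}$. Appendices A.4 and A.5 contain the proofs.

### 4.4 Lower Bounds

One family of reversible programs gives all our superlogarithmic lower bounds.

**Definition 3 (Register automaton).** Let $1\le j<k$, $m\ge1$ and $V=\mathbb F_2^m$. The automaton $\mathcal R(j,k,m)$ has registers $z_0,\dots,z_k\in V$, initially zero. For $0\le i\le k$, $r=\min(i,j)$, and a multilinear map $f:V^r\to V$, define the instruction

$$
\tau_{i,f}:\quad z_i\leftarrow z_i+f(z_{i-1},\dots,z_{i-r}).
$$

When $i=0$, the map $f$ is a constant. The tokens are the instructions for which $f$ is a standard basis tensor.

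Each token is a generalized Toffoli gate: it flips one bit of $z_i$ when one specified bit in each of the preceding $r$ registers is set. Since $\tau_{i,f}\tau_{i,f'}=\tau_{i,f+f'}$, the instructions for register $i$ form an elementary Abelian subgroup $E_i\le G$. All $2^{m(k+1)}$ states are reachable (Appendix A.6).

> **Theorem 4.** The automaton $\mathcal R(j,k,m)$ has the following properties.
>
> 1. It is tracked by $k+1$ layers of width $m$ each, with transitions in $\{\pm1\}$.
> 2. Every $k$-layer DCD SSM tracking it has width at least $(m/2)^{j+1}$. If $j=k-1$, the first layer alone has width at least $m^k$.
> 3. If $k=(s+1)j+p$ for integers $p\ge1$ and $0\le s<2^{p+1}-p-2$, its derived length is at most $k-s$.

For the width bound, we follow the translations that survive along a chain.

> **Lemma 4.** Given an Abelian chain of length $k$ for $\mathcal R(j,k,m)$, let $U_i$ be the subspace of all $u\in V$ such that the translation $z_i\leftarrow z_i+u$ lies in $G_i$. If $r=\min(i,j)$ and $\tau_{i,f}\in G_{i-r}$, then $f(U_{i-1},\dots,U_{i-r})\subseteq U_i$.

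For the derived length, we unfold the dependencies into a tree. Let $T_i$ have a root labeled $i$ with child subtrees $T_{i-1},\dots,T_{i-\min(i,j)}$. Call every nonempty tree *0-splittable*, and call a tree *$(a+1)$-splittable* if it contains two vertex-disjoint $a$-splittable subtrees. Let $\sigma(T)$ be the largest $a$ for which $T$ is $a$-splittable.

> **Lemma 5.** The derived length of $\mathcal R(j,k,m)$ is at most $\sigma(T_k)+1$.

Appendices A.6–A.8 contain the proofs. Taking $j=k-1$, $m=2$, $s=0$ and $p=1$ in Theorem 4 gives the following separation.

> **Corollary 1.** For every $k\ge2$, some automaton with $4^{k+1}$ states is tracked by $k+1$ layers of width two each. It can also be tracked by $k$ layers, but every such model has at least $2^k$ coordinates in its first layer.

The lower bounds also hold for two-letter alphabets if the depth and the bound on derived length are each increased by one (Appendix A.10).

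## 5 Two Diagonal SSMs for Three Registers

The smallest case shows what a shallow model is forced to store. The automaton $\mathcal R(1,2,m)$ has the instructions

$$
z_0\leftarrow z_0+u,\qquad z_1\leftarrow z_1+Az_0,\qquad z_2\leftarrow z_2+Bz_1,
$$

where $A$ and $B$ are binary matrices. With bits stored as signs, three layers track it with total width $3m$, one register per layer.

Two layers also suffice, by summation by parts. The first layer stores $z_0$ and the sum $F$ of all matrices $B$ seen so far. The second stores $z_1$ and $y=z_2+Fz_1$. A $B$-instruction leaves $y$ unchanged. An $A$-instruction adds $Az_0$ to $z_1$ and $FAz_0$ to $y$, and both increments are determined by the token and the first layer. The decoder recovers $z_2=y+Fz_1$.

This model has width $m^2+3m$. Its $m^2$ extra coordinates hold a matrix that is not part of the answer, and Theorem 4 shows that every two-layer model needs that many. In $\mathcal R(k-1,k,m)$, the matrix becomes a tensor with $m^k$ entries.

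## 6 Discussion

Theorem 2 can be read as a statement about removing layers. Suppose a DCD SSM of any depth tracks an automaton with $S\ge1$ bits of memory, and $k$ layers can track that automaton at all. Since $n\le2^S$, they can do so with $kS^k$ bits. By Theorem 4, the exponent $k$ is necessary even when only one layer is removed.

The results have three limitations. We have not determined the exponent at the exceptional depths, the first of which is $(\ell,k)=(4,5)$. We measure the recurrent state and not the cost of the gates or decoder, which strengthens the lower bounds but means that the upper bounds are not parameter counts. Finally, our recurrences are exact. Rounding inside a recurrence can change its algebra (Nowak et al., 2026) and defines a different model.

## 7 Conclusion

Derived length gives the depth at which a diagonal SSM can first track a permutation automaton, but a model of that depth may have to be wide. The worst-case width is $\Theta((\log n)^\ell)$ with $\ell$ layers, and one spare layer roughly halves the exponent. Width proportional to the length of the answer is guaranteed exactly from depth $2^\ell-1$.

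## A Proofs

We use one non-elementary result.

**Pálfy–Wolf theorem** (Pálfy, 1982; Wolf, 1982). A solvable group acting faithfully and irreducibly on a finite vector space $V$ has order at most $|V|^{9/4}$.

We also use the standard identity $(NR)'=N'[N,R]R'$, valid when the subgroup $R$ normalizes the subgroup $N$.

### A.1 Proof of Lemma 1

($\Rightarrow$) Suppose two words lead to the same SSM state. Appending a common token gives the same output. Since that token permutes $\Omega$, the two words lead to the same automaton state. Hence there is a map $\phi:Q\to\Omega$ that commutes with all tokens and sends the initial state $q_0$ to $\omega_0$.

Each word induces a pair consisting of a map on $Q$ and an element of $G$. These pairs form a finite monoid projecting onto $G$. Let $\Gamma$ be a minimal subsemigroup that still projects onto $G$. For $\gamma\in\Gamma$, the subsemigroups $\gamma\Gamma$ and $\Gamma\gamma$ also project onto $G$, so both equal $\Gamma$. Thus $\Gamma$ is a group.

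Let $q^*$ be the image of $q_0$ under the identity of $\Gamma$. Then $\phi(q^*)=\omega_0$, and $\Gamma$ permutes the orbit $q^*\Gamma$. The first $r$ layers evolve autonomously, so $\Gamma$ also permutes the truncations of this orbit to those layers. Let $\Gamma_r$ be the stabilizer of the truncation of $q^*$, with $\Gamma_0=\Gamma$.

Let $Y$ be the set of layer-$r$ states occurring in $q^*\Gamma_{r-1}$. The lower layers agree on all of $q^*\Gamma_{r-1}$. A word representing $\gamma\in\Gamma_{r-1}$ therefore permutes $Y$ by a single diagonal affine map.

Consider the projection $Y_c$ of $Y$ to a coordinate $c$. If $|Y_c|\ge2$, the affine map on this coordinate is determined by $\gamma$. It permutes $Y_c$, so it fixes the mean of $Y_c$ and is determined by its nonzero multiplier $\lambda_c(\gamma)$. If $|Y_c|=1$, put $\lambda_c(\gamma)=1$. This defines a homomorphism $\Gamma_{r-1}\to(\mathbb C^\times)^{d_r}$ whose kernel fixes $Y$ pointwise and so lies in $\Gamma_r$.

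A finite subgroup of $(\mathbb C^\times)^{d_r}$ is Abelian and generated by $d_r$ elements. Hence $\Gamma_r\trianglelefteq\Gamma_{r-1}$, with a quotient of the same kind. The images $G_r$ of the $\Gamma_r$ inherit these properties. Finally, $\Gamma_k$ fixes $q^*$, so $G_k\le H$ and $[G:G_k]\le[\Gamma:\Gamma_k]\le|Q|$.

($\Leftarrow$) Choose homomorphisms $\chi_r:G_{r-1}\to(\mathbb C^\times)^{d_r}$ with kernel $G_r$. Let $s_r(g)$ be a fixed representative of the coset $G_{r-1}g$. When the running product is $g$, let layer $r$ hold

$$
h^{(r)}(g)=\chi_r\bigl(g\,s_r(g)^{-1}\bigr).
$$

By induction on $r$, two elements give the same first $r$ layers iff they lie in the same right coset of $G_r$. For a token $x$,

$$
h^{(r)}(gx)=\chi_r\bigl(s_r(g)\,x\,s_r(gx)^{-1}\bigr)\odot h^{(r)}(g).
$$

The multiplier depends only on $x$ and $G_{r-1}gx$, which the updated lower layers determine. This is a DCD SSM with $[G:G_k]$ states. Its state determines $\omega_0g$ because $G_k\le H$. ∎

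### A.2 Proof of Lemma 2

Let $L=\bigoplus_iD_i/D_{i+1}$, written additively, with $G$ acting by conjugation. For $X\le G$, put

$$
\operatorname{gr}X=\bigoplus_i(X\cap D_i)D_{i+1}/D_{i+1}\le L.
$$

The $i$th summand has order $[X\cap D_i:X\cap D_{i+1}]$, so $|\operatorname{gr}X|=|X|$.

Suppose $F_t\trianglelefteq H$ has been defined, where $t\ge1$. Then $\operatorname{gr}F_t$ is $H$-invariant. Let $F_{t+1}$ be the intersection of $F_t$ with the kernel of the action of $H$ on $L/\operatorname{gr}F_t$. This is again normal in $H$.

For $t\ge1$, the group $F_t$ acts trivially on $L/\operatorname{gr}F_{t-1}$. This holds by construction for $t\ge2$, and the quotient is zero for $t=1$. Reading this in the $i$th summand gives the commutator inclusion.

For $h\in F_t$, consider the endomorphism $y\mapsto y^h-y$ of $L$. It maps $L$ into $\operatorname{gr}F_{t-1}$. It also maps $\operatorname{gr}H$ into $\operatorname{gr}F_t$, because $[H\cap D_i,F_t]\le F_t\cap D_i$. It therefore induces a homomorphism

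$$
\partial_h:L/\operatorname{gr}H\longrightarrow\operatorname{gr}F_{t-1}/\operatorname{gr}F_t.
$$

This homomorphism determines the action of $h$ on $L/\operatorname{gr}F_t$, and hence the coset $hF_{t+1}$. Its domain has order $n$ and is generated by at most $\log n$ elements. Counting homomorphisms gives

$$
[F_t:F_{t+1}]\le[F_{t-1}:F_t]^{\log n}.
$$

The index bound follows by induction from $[F_0:F_1]=n$. ∎

### A.3 Proof of Theorem 2

Put $j=\alpha$. For $i\ge0$ and $1\le t\le j$, define the subgroups

$$
R(i,t)=(F_t\cap D_i)F_j\le F_t,\qquad P(i,t)=D_{i+1}R(i,t).
$$

Since $F_j\trianglelefteq H$, we have $R(i,t)'\le(F_t\cap D_{i+1})F_j$. By Lemma 2,

$$
P(i,t)'=D_{i+2}\,[D_{i+1},R(i,t)]\,R(i,t)'\le D_{i+2}(F_{t-1}\cap D_{i+1})F_j\le P(i,t).
$$

The group $D_{i+2}(F_{t-1}\cap D_{i+1})F_j$ equals $P(i+1,t-1)$ if $t\ge2$. If $t=1$, it equals $D_{i+1}F_j=P(i,j)$.

Start with $G_1=P(0,j)\ge G'$, and continue by the moves $(i,t)\mapsto(i+1,t-1)$ for $t\ge2$ and $(i,1)\mapsto(i,j)$. Each term contains the derived subgroup of the preceding one, and the first argument of $G_r$ is $r-\lceil r/j\rceil$.

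As $j\ge k/(s+1)$, we have $k-\lceil k/j\rceil\ge k-s-1=\ell-1$. Thus $G_k=P(i,t)$ with $D_{i+1}=\{e\}$, and so $F_j\le G_k\le H$. By Lemma 2,

$$
\log[G:G_k]\le\log[G:F_j]\le\sum_{t=1}^j(\log n)^t.
$$

Lemma 1 gives the model. ∎

### A.4 Proof of Lemma 3

**Reduction to a unipotent action.** Take a composition series of the $X$-module $V$, and let $X_0$ be the subgroup acting trivially on every factor. The group induced on each factor is solvable and irreducible, so the Pálfy–Wolf theorem gives $[X:X_0]\le|V|^{9/4}$. Some power of $I(X_0)$ annihilates $V$.

**Stable subgroups.** For $Y\le X_0$ and $t\ge0$, put

$$
Z_t(Y)=\{v\in V:vI(Y)^t=0\},\qquad \mu_t(Y)=|Y|\prod_{a=1}^t|Z_a(Y)|.
$$

Each $Z_t(Y)$ is a $Y$-submodule and can only grow when $Y$ shrinks. Call $Y$ *$t$-stable* if every proper subgroup has strictly smaller $\mu_t$. Every $Y$ contains a $t$-stable subgroup $Y^*$ with $\mu_t(Y^*)\ge\mu_t(Y)$, namely a maximizer of $\mu_t$ of least order.

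Choose such a $(q-1)$-stable subgroup $K$ of $X_0$. Then $|K|\,|V|^{q-1}\ge\mu_{q-1}(K)\ge|X_0|$, so $[X:K]\le|V|^{q+2}$. It remains to show that $Z_q(K)=V$.

**Replacement step.** *Let $J$ be $t$-stable with $t\ge1$, and let $v\notin Z_{t+1}(J)$. Then there are $a\in J$ and a $(t-1)$-stable subgroup $J^*\le J$ with*

$$
vI(J^*)\subseteq Z_t(J),\qquad v(a-1)\notin Z_t(J^*).
$$

To prove this, put $Z=Z_t(J)$ and $M=vI(J)+Z$. Let $Y$ be the stabilizer in $J$ of $v+Z\in V/Z$. It is proper because $v\notin Z_{t+1}(J)$. The orbit of $v+Z$ lies in one coset of $M/Z$, so $[J:Y]\le|M|/|Z|$.

Choose a $(t-1)$-stable $J^*\le Y$ with

$$
\mu_{t-1}(J^*)\ge\mu_{t-1}(Y)\ge\mu_{t-1}(J)\,|Z|/|M|=\mu_t(J)/|M|.
$$

Since $J^*\le Y$, we have $vI(J^*)\subseteq Z$. If $M\subseteq Z_t(J^*)$, then $\mu_t(J^*)\ge\mu_t(J)$, contradicting the stability of $J$. As $Z\subseteq Z_t(J^*)$, some $v(a-1)$ with $a\in J$ must lie outside $Z_t(J^*)$. This proves the step.

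**Building a staircase.** Suppose $Z_q(K)\ne V$. A power of $I(K)$ annihilates $V$, so there is $v_0\in Z_{q+1}(K)\setminus Z_q(K)$. Put $K_0=K$. For $p=1,\dots,q-1$, apply the replacement step to $K_{p-1}$ and $v_{p-1}$ with $t=q-p$. This yields $a_p\in K_{p-1}$ and a $(q-p-1)$-stable $K_p\le K_{p-1}$ such that

$$
v_{p-1}I(K_p)\subseteq Z_{q-p}(K_{p-1}),\qquad v_p:=v_{p-1}(a_p-1)\notin Z_{q-p}(K_p).\tag{1}
$$

Since $v_{q-1}\notin Z_1(K_{q-1})$, we can choose $a_q\in K_{q-1}$ with

$$
v_q:=v_0(a_1-1)\cdots(a_q-1)\ne0.
$$

Every other ordering of these $q$ factors annihilates $v_0$. Indeed, suppose the first deviation occurs at position $p$, where the factor is $a_u-1$ with $u>p$. Then $a_u\in K_p$, so (1) puts the vector obtained so far in $Z_{q-p}(K_{p-1})$. The remaining $q-p$ factors all lie in $I(K_{p-1})$.

**The contradiction.** Define $\delta_0(x)=x$, and let $\delta_{a+1}$ be the commutator of two copies of $\delta_a$ in disjoint variables. Then $g=\delta_i(a_1,\dots,a_q)$ lies in $X^{(i)}$. In the group ring,

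$$
[x,y]-1=x^{-1}y^{-1}\bigl((x-1)(y-1)-(y-1)(x-1)\bigr).
$$

By induction on $i$, the element $g-1$ is congruent modulo $I(K)^{q+1}$ to a signed sum of distinct orderings of the factors $a_1-1,\dots,a_q-1$. The increasing ordering has coefficient $+1$. Since $v_0I(K)^{q+1}=0$, we get $v_0(g-1)=v_q\ne0$. But $X^{(i)}$ acts trivially, a contradiction. ∎

### A.5 Proof of Theorem 3

We prove by induction on $\ell$ that whenever $G$ is finite, $G^{(\ell)}=\{e\}$ and $[G:H]\le n$, there is an Abelian chain into $H$ of length $2^\ell-1$ and index at most $n^{c_\ell}$. Here $H$ may be any subgroup. For $\ell=1$, take the chain $G\ge H$ and $c_1=1$.

For $\ell\ge2$, put $A=G^{(\ell-1)}$, $V=A/(A\cap H)$ and $q=2^{\ell-1}$. The subgroup $A$ is Abelian and normal, and $|V|\le n$. The group $H$ acts on $V$ by conjugation, with $H^{(\ell-1)}\le A$ acting trivially. Lemma 3 gives $K\le H$ with $[G:K]\le n^{q+3}$ and $VI(K)^q=0$.

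Let $A_t$ be the preimage of $VI(K)^t$ in $A$. It is normalized by $K$, and

$$
(A_tK)'=[A_t,K]K'\le A_{t+1}K,\qquad A_qK\le H,\qquad [AK:A_qK]\le n.
$$

Apply the induction hypothesis to $AK/A\le G/A$ and take preimages. This gives an Abelian chain of length $q-1$ from $G$ to some $P\le AK$, of index at most $n^{(q+3)c_{\ell-1}}$. Continue it by

$$
P\ge P\cap A_1K\ge\dots\ge P\cap A_qK.
$$

The result is an Abelian chain into $H$ of length $2q-1$. Its index is at most $n^{c_\ell}$, where $c_\ell=(q+3)c_{\ell-1}+1$. Lemma 1 gives the model. ∎

### A.6 Proof of Lemma 4

Let $t\ge1$, let $\tau$ add a multilinear function $f(z_{i-1},\dots,z_{i-t})$ to $z_i$, and let $\theta$ add $u$ to $z_{i-t}$. Both maps square to the identity. Their commutator changes only $z_i$, to which it adds

$$
f(z_{i-1},\dots,z_{i-t})+f(z_{i-1},\dots,z_{i-t}+u)=f(z_{i-1},\dots,z_{i-t+1},u).
$$

If $\tau\in G_{i-t}$ and $u\in U_{i-t}$, this commutator lies in $G_{i-t+1}$. Applying this for $t=r,\dots,1$ shows that the translation of $z_i$ by $f(u_{i-1},\dots,u_{i-r})$ lies in $G_i$ whenever each $u_a\in U_a$. The case $i=0$ is immediate. ∎

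The same computation shows, by induction on $i$, that $G$ contains every translation of every register. Hence all states are reachable.

### A.7 Proof of Lemma 5

Give each vertex $v$ of $T_k$ its own register $z_v\in V$. For a nonempty connected vertex set $C$, let $\operatorname{top}C$ be its vertex nearest the root. Let $\partial C$ be the set of vertices outside $C$ whose parent lies in $C$. Consider the set $N_0$ of all simultaneous updates

$$
g:\quad z_v\leftarrow z_v+\sum_{C:\,\operatorname{top}C=v}g_C(z_{\partial C}),
$$

where each $g_C:V^{\partial C}\to V$ is multilinear. These maps are triangular, hence bijective.

The map $g$ determines its coefficients $g_C$. Indeed, for a fixed top vertex, $\partial C$ determines $C$. A sum of nonzero multilinear maps on distinct sets of registers is nonzero, as one sees by setting to zero all registers outside an inclusion-minimal set.

Now apply $h\in N_0$ and then $g\in N_0$, and expand by multilinearity. The result has the same form, with

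$$
(hg)_C=h_C+g_C+\text{cross terms}.
$$

Each cross term substitutes one or more coefficients $h_{C_1},\dots,h_{C_b}$ into arguments of a coefficient $g_{C_0}$, where $C$ is the disjoint union of $C_0,\dots,C_b$. So $N_0$ is a finite group.

Let $N_a$ consist of those $g$ with $g_C=0$ whenever $\sigma(C)<a$. If $g,h\in N_a$, a nonzero cross term requires $\sigma(C_0)\ge a$ and $\sigma(C_1)\ge a$, and hence $\sigma(C)\ge a+1$. Therefore $N_a$ is a subgroup, and

$$
g\mapsto(g_C)_{\sigma(C)\le a}
$$

is a homomorphism from $N_a$ to an Abelian group, with kernel $N_{a+1}$. As $N_{\sigma(T_k)+1}$ is trivial, $N_0$ has derived length at most $\sigma(T_k)+1$.

Lift $\tau_{i,f}$ to the element of $N_0$ that, at every vertex labeled $i$, adds $f$ of the children's registers. These lifts preserve the configurations in which equally labeled vertices hold equal values, and they act on those configurations as in $\mathcal R(j,k,m)$. Thus $G$ is a quotient of a subgroup of $N_0$. ∎

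### A.8 Proof of Theorem 4

**Part 1.** Let layer $i+1$ hold the bits of $z_i$ as signs. A token acting on $z_i$ multiplies these by signs determined by the lower registers, which that token does not change.

**Part 2.** Take the chain given by Lemma 1. Each quotient $(E_i\cap G_{r-1})/(E_i\cap G_r)$ embeds in an Abelian group generated by $d_r$ elements, so its dimension over $\mathbb F_2$ is at most $d_r$. Therefore

$$
\operatorname{codim}_{E_i}(E_i\cap G_r)\le d_1+\dots+d_r.\tag{2}
$$

For $i\le j$, Lemma 4 applies to every $f$, so induction gives $U_0=\dots=U_j=V$. On the other hand, $U_k=0$ because $G_k$ fixes the zero state.

Let $i$ be the first index with $\dim U_i\le m/2$. Then $j<i\le k$. By Lemma 4, the subgroup $E_i\cap G_{i-j}$ lies in the subspace defined by $f(U_{i-1},\dots,U_{i-j})\subseteq U_i$. Computing the codimension of this subspace and using (2),

$$
d_1+\dots+d_{i-j}\ge(m-\dim U_i)\prod_{t=1}^j\dim U_{i-t}\ge(m/2)^{j+1}.
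$$

If $j=k-1$, then $i=k$ and the middle expression equals $m^k$.

**Part 3.** We bound $\sigma(T_k)$. The function $\sigma$ is monotone under inclusion of trees and satisfies $\sigma(T)\le\log|T|$. Two disjoint subtrees of a tree are separated by some edge, which gives the following rule:

> If deleting any edge of $T$ leaves a component that embeds in $T^*$, then $\sigma(T)\le1+\sigma(T^*)$.

Let $T_i^{+b}$ be $T_i$ with a path of $b$ new vertices attached above its root. For $i\ge j$ and $0\le t\le j-1$, let $B_t$ be obtained from $T_i^{+b}$ by removing the $t$ child subtrees $T_{i-1},\dots,T_{i-t}$ of the original root.

Suppose $t\le j-2$, and delete an edge of $B_t$. There are two cases.

- If the edge lies inside the largest remaining child subtree $T_{i-t-1}$, the lower component is some $T_a$ with $a\le i-t-2$. It embeds in $T_{i-t-2}\subseteq B_{t+1}$.
- Otherwise, the component that avoids this child subtree is contained in $B_{t+1}$.

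Hence $\sigma(B_t)\le1+\sigma(B_{t+1})$. Since $B_0=T_i^{+b}$ and $B_{j-1}=T_{i-j}^{+(b+1)}$,

$$
\sigma(T_i^{+b})\le j-1+\sigma\bigl(T_{i-j}^{+(b+1)}\bigr).
$$

Applying this $s$ times, starting from $k=(s+1)j+p$, gives

$$
\sigma(T_k)\le s(j-1)+\bigl\lfloor\log(|T_{j+p}|+s)\bigr\rfloor.\tag{3}
$$

It remains to count vertices. We have $|T_j|=2^j$ and $|T_{j+a}|=2|T_{j+a-1}|-|T_{a-1}|$ for $a\ge1$. Also $|T_{a-1}|\ge a$. Thus $\Delta_a=2^{j+a}-|T_{j+a}|$ satisfies $\Delta_0=0$ and $\Delta_a\ge2\Delta_{a-1}+a$. By induction,

$$
\Delta_p\ge2^{p+1}-p-2>s.
$$

So $|T_{j+p}|+s<2^{j+p}$, and (3) gives $\sigma(T_k)\le s(j-1)+j+p-1=k-s-1$. Lemma 5 finishes the proof. ∎

### A.9 Proof of Theorem 1

The upper bounds are Theorems 2 and 3, with empty layers added where needed. Since $W_{\ell,k}\le S_{\ell,k}$, it suffices to prove the lower bounds for width.

By Lemma 1, tracking the group $C_2^m$ needs width at least $m$ at any depth. Taking $m=\lfloor\log n\rfloor$ proves part 2.

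Now let $\ell\le k\le2^\ell-2$. Then $\ell\ge2$, so $k>s+1$ and $\alpha\ge2$. Put $m=\lfloor(\log n)/(k+1)\rfloor$. If $k$ is not exceptional, apply Theorem 4 with $j=\alpha-1$ and $p=\rho$. The automaton has at most $n$ states and derived length at most $\ell$, and it needs width at least $(m/2)^\alpha$. This proves part 1.

For part 3, we first locate the exceptional depths. If $k=\ell$, then $s=0$ and $\rho=1$, so $k$ is not exceptional. If $k\ge2\ell-2$, then $\alpha=2$ and $\rho=\ell-1$. The inequality $s<2^{\rho+1}-\rho-2$ then reads $k<2^\ell-1$, which holds. So an exceptional depth satisfies $\ell<k<2\ell-2$ and has $\alpha\ge3$.

At such a depth, apply Theorem 4 with $j=\alpha-2$ and $p=\rho+s+1$. This is allowed because $2^{p+1}-p-2\ge p>s$, and it gives width at least $(m/2)^{\alpha-1}$.

Finally, an exceptional depth has $2^{\rho-1}\le2^{\rho+1}-\rho-2\le s<\ell$, so $\rho\le1+\log\ell$. Moreover, $s+1$ divides the positive integer $\ell-1-\rho=(s+1)(\alpha-2)$. Every positive integer below $\ell$ has $\ell^{o(1)}$ divisors, so there are $\ell^{o(1)}$ exceptional depths. ∎

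### A.10 Two-Letter Alphabets

Take an automaton with tokens $g_1,\dots,g_{M-1}$ and derived length at most $\ell$, and put $g_0=e$. Define an automaton on $\mathbb Z_M\times\Omega$, with start state $(0,\omega_0)$, by the two tokens

$$
a:(p,\omega)\mapsto(p+1,\omega),\qquad b:(p,\omega)\mapsto(p,\omega g_p).
$$

Its group $\widetilde G$ lies in $G\wr C_M$, so its derived length is at most $\ell+1$. Let $B\ge\widetilde G'$ be the subgroup fixing the first coordinate, and let $\pi:B\to G$ be its action on $\{0\}\times\Omega$. The commutator $b^{-1}a^pba^{-p}$ has image $g_p$, so $\pi(\widetilde G')=G$.

Given an Abelian chain $(\widetilde G_r)$ of length $k+1$ into the new stabilizer, the groups $G_r=\pi(\widetilde G_{r+1}\cap B)$ form an Abelian chain of length $k$ into $H$. Each factor is a quotient of a subgroup of the corresponding original factor, so it needs no more generators.

By Lemma 1, every $k$-layer width lower bound for the original automaton is a $(k+1)$-layer lower bound for the two-letter one. For the register automata with fixed $j$ and $k$, the number $M$ is polynomial in $m$, so the logarithm of the number of states changes by a factor of $1+o(1)$. ∎
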